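\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\mmd}{\mathsf{MMD}}
\newcommand{\dissip}{\mathsf{D}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\title[Coulomb discrepancies without radial symmetry]{Coulomb discrepancies without radial symmetry: coercivity, Sobolev extension, and loss of confinement}
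\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Wasserstein gradient flow of the squared Coulomb Maximum Mean Discrepancy (MMD) on $\R^d$, $d\ge2$, for a bounded target density $\mu$ with compact support $S$ and bounded sources supported in $S$. For radial data, with $\mu$ bounded below on a ball or an annulus, Chodron de Courcel and Rosenzweig proved a Polyak--\L ojasiewicz (PL) inequality, confinement of the source to $S$, and exponential convergence. We determine how far these results extend without symmetry.

First, the PL inequality holds for all such sources if and only if $\mu$ is bounded below on $S$ and $S$ has the extension property for the Dirichlet integral. Thus, for targets bounded below, it holds on every connected Lipschitz domain and fails on some star-shaped sets. On a planar Jordan domain whose boundary has zero area, it holds exactly when the domain is a quasidisk.

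Second, confinement and exponential convergence fail generically, for every such target. If the source is positive almost everywhere on $S$, then either the Coulomb field vanishes outside $S$ at all times, or the squared MMD is at least $ct^{-2}$ for all large $t$. This lower bound holds on an $L^1$-open and dense subset of the sources bounded by any fixed constant larger than $\|\mu\|_{L^\infty}$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setting and variational structure}

Let $d\ge2$, and let $\g$ be the Coulomb kernel on $\R^d$, so that $-\Delta\g=\delta_0$. Given bounded, compactly supported probability densities $\mu$ (the target) and $\rho_0$ (the source), we consider
\begin{equation}\label{eq:PDE}
\partial_t\rho_t+\dv(\rho_tv_t)=0,\qquad v_t=-\nabla\g\ast(\rho_t-\mu).
\end{equation}
This problem has a unique global bounded solution \cite[Theorem~1.2]{CR26}. It is the Wasserstein gradient flow of the squared Coulomb MMD. With $h=\g\ast(\rho-\mu)$, the energy and its dissipation are
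\[
\mmd^2(\rho,\mu)=\frac12\int_{\R^d}|\nabla h|^2\,dx,
\qquad
\dissip(\rho\mid\mu)=\int_{\R^d}|\nabla h|^2\rho\,dx,
\]
and $\frac{d}{dt}\mmd^2(\rho_t,\mu)=-\dissip(\rho_t\mid\mu)$. A Polyak--\L ojasiewicz (PL) inequality is an estimate
\begin{equation}\label{eq:PL}
\mmd^2(\rho,\mu)\le C_{\mathrm{PL}}\,\dissip(\rho\mid\mu).
\end{equation}
It gives exponential convergence when it holds on a class of sources preserved by the flow.

Throughout, $S:=\supp\mu$. We call a source \emph{admissible} if it is a bounded probability density supported in $S$. We ask for which targets \eqref{eq:PL} holds on the admissible class, and whether the flow preserves that class.

\subsection{Literature review}

On a closed manifold, \eqref{eq:PL} follows from a positive lower bound on $\rho$. Boufad\`ene and Vialard \cite{BV25} used this to prove exponential convergence for positive H\"older data. On the torus, Chizat, Colombo, Colombo, and Fern\'andez-Real \cite{CCCF26} and Chodron de Courcel and Rosenzweig \cite{CR26} showed that a lower bound on the target alone suffices for exponential convergence. The latter paper also proves \eqref{eq:PL} on the torus for all bounded sources when $\sup\mu<\frac d{d-1}\inf\mu$.

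On $\R^d$, no lower bound is available outside $S$, and \eqref{eq:PL} fails for unrestricted sources \cite{CR26}. Rosenzweig, Slep\v cev, and Wang \cite{RSW26} give related obstructions for energy kernels. The closest earlier result, and the only PL inequality we know in the present setting, is \cite[Theorem~1.12]{CR26}. It states that \eqref{eq:PL} holds for radial admissible sources when $\mu$ is radial, $S$ is a ball or an annulus, and $\mu$ is bounded above and below on $S$. Radial solutions remain admissible, so they converge exponentially \cite[Corollary~1.15]{CR26}. Both proofs rest on the ordering of spherical shells.

Section~7 of \cite{CR26} asks whether the inequality or the confinement has a nonradial analogue. It suggests convexity, star-shapedness, and boundary regularity of $S$ as possible hypotheses.

\subsection{Our contributions}

We answer both questions.
\begin{enumerate}
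\item \textbf{Coercivity.} We characterize the bounded, compactly supported targets for which \eqref{eq:PL} holds on the admissible class. No regularity of $S$ is assumed.
\item \textbf{Loss of confinement.} For every such target, we prove an algebraic lower bound on the energy for generic admissible sources. In particular, the radial convergence theorem does not survive small perturbations of the source.
\end{enumerate}

Write $\dot H^1$ for the space of $f\in H^1_{\mathrm{loc}}(\R^d)$ with $\nabla f\in L^2(\R^d)$.

\begin{mydef}
A nonnegative $\theta\in L^\infty(\R^d)$ is \emph{$\Lambda$-extensible} if, for each $f\in\dot H^1$, there is $\tilde f\in\dot H^1$ such that
\begin{equation}\label{eq:ext}
\tilde f=f\ \text{ a.e. on }\{\theta>0\},
\qquad
\int_{\R^d}|\nabla\tilde f|^2\le\Lambda\int_{\R^d}\theta|\nabla f|^2.
\end{equation}
A set $S$ is an \emph{extension set}, with constant $\Lambda$, if $\indic_S$ is $\Lambda$-extensible.
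\end{mydef}

\begin{thm}[Characterization of the PL inequality]\label{thm:PL}
Let $d\ge2$, and let $\mu$ be a bounded probability density with compact support $S$. The following are equivalent.
\begin{enumerate}[(a)]
\item There is $C_{\mathrm{PL}}<\infty$ such that \eqref{eq:PL} holds for every admissible source.
\item $\operatorname*{ess\,inf}_S\mu>0$, and $S$ is an extension set.
\end{enumerate}
If $0<\lambda\le\mu\le A$ a.e. on $S$ and $S$ has extension constant $\Lambda$, then one may take $C_{\mathrm{PL}}=A^{-1}C(d,\Lambda A/\lambda)$.
\end{thm}

The constant does not depend on any bound for the source. It is obtained by compactness and is not explicit. The proof that (a) implies (b) uses only infinitesimal perturbations of $\mu$. Hence the PL inequality on the whole admissible class is equivalent to its linearization at the target.

\begin{cor}[Geometry of the support]\label{cor:geometry}
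In the setting of Theorem~\ref{thm:PL}, suppose that $\operatorname*{ess\,inf}_S\mu>0$.
\begin{enumerate}[(i)]
\item If $S$ is the closure of a bounded connected Lipschitz domain, for instance a convex body, then (a) holds.
\item If $d=2$ and $S=\overline D$, where $D$ is a Jordan domain with $|\partial D|=0$, then (a) holds if and only if $D$ is a quasidisk.
\item If $S$ is the star-shaped set $\{(x_1,x'):0\le x_1\le1,\ |x'|\le x_1^2\}$, then (a) fails.
\end{enumerate}
\end{cor}

We next turn to the flow, where the answer is negative whatever the geometry.

\begin{thm}[Confinement or slow relaxation]\label{thm:dichotomy}
Let $d\ge2$, let $\mu$ be a bounded probability density with compact support $S$, and let $\rho_0$ be admissible and positive a.e. on $S$. Exactly one of the following holds.
\begin{enumerate}[(I)]
\item For all $t\ge0$, $\supp\rho_t=S$ and $v_t=0$ on $\R^d\setminus S$.
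\item There are $c,t_0>0$ such that, for all $t\ge t_0$,
\begin{equation}\label{eq:slow}
\int_{\{\dist(x,S)\ge c\}}\rho_t\,dx\ge\frac ct,
\qquad
\mmd^2(\rho_t,\mu)\ge\frac c{t^2}.
\end{equation}
\end{enumerate}
Case (II) occurs whenever $\int p\,(\rho_0-\mu)\,dx\ne0$ for some harmonic polynomial $p$. In case (I), if $\mu$ satisfies (b), then $\mmd^2(\rho_t,\mu)\le e^{-t/C_{\mathrm{PL}}}\mmd^2(\rho_0,\mu)$.
\end{thm}

For example, let $\mu$ be uniform on the unit ball and let $\rho_0=(1+\varepsilon x_1)\mu$ with $0<\varepsilon<1$. The PL inequality holds on the admissible class, yet this solution satisfies \eqref{eq:slow}, however small $\varepsilon$ is. Such behavior is typical.

\begin{cor}[Slow relaxation is generic]\label{cor:generic}
Let $\mu$ be as in Theorem~\ref{thm:dichotomy}, and let $L>\|\mu\|_{L^\infty}$. Let $\mathcal X_L$ be the set of admissible sources bounded by $L$, with the $L^1$ distance. Then (II) holds for all $\rho_0$ in an open dense subset of $\mathcal X_L$.
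\end{cor}

The rate $t^{-2}$ is attained by some targets with disconnected support (Remark~\ref{rem:sharp}), so it cannot be improved in Theorem~\ref{thm:dichotomy}. We do not prove a matching upper bound for targets satisfying (b).

\subsection{Organization of the paper}

Section~\ref{sec:weights} studies extensible weights and proves that (a) implies (b). The converse is a blow-up argument. Section~\ref{sec:compactness} shows that potentials with vanishing dissipation converge strongly to solutions of
\begin{equation}\label{eq:limit}
\Delta u=\theta\,\indic_{\{\nabla u\ne0\}},
\end{equation}
a free boundary problem of the type studied by Caffarelli and Salazar \cite{CS02}. Section~\ref{sec:PL} shows that small solutions of \eqref{eq:limit} carry a negligible fraction of their energy on the weight $\theta$, and deduces the PL inequality. Section~\ref{sec:flow} treats the flow. Section~\ref{sec:open} lists some remaining questions.

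\section{Extensible weights}\label{sec:weights}

In this section, we prove a closure property and a density estimate for extensible weights. The necessity of (b) follows from the second.

We write $\theta(E)=\int_E\theta\,dx$. Let $\W_\Lambda$ be the class of $\Lambda$-extensible weights with $0\le\theta\le1$. It is invariant under $\theta\mapsto\theta(x_0+r\,\cdot)$. Recall that $C_c^\infty(\R^d)$ is dense in the Hilbert space $\dot H^1/\R$. If $\psi$ is bounded and compactly supported with $\int\psi=0$, then $\g\ast\psi\in\dot H^1\cap W^{2,p}_{\mathrm{loc}}$ for all $p<\infty$, and
\begin{equation}\label{eq:duality}
\int\nabla f\cdot\nabla\g\ast\psi=\int f\psi\qquad(f\in\dot H^1).
\end{equation}

\subsection{Closure and density}

\begin{lemma}\label{lem:closed}
If $\theta_n\in\W_\Lambda$ and $\theta_n\to\theta$ weak-$*$ in $L^\infty$, then $\theta\in\W_\Lambda$.
\end{lemma}

\begin{proof}
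We may assume $\theta\ne0$. Fix $f\in\dot H^1$, and let $f_n$ be given by \eqref{eq:ext} for $\theta_n$. Then $\limsup\int|\nabla f_n|^2\le\Lambda\int\theta|\nabla f|^2$. For large $n$, the function $f_n-f$ vanishes on a subset of a fixed ball with measure bounded below. By Poincar\'e's inequality, a subsequence converges to some $\tilde f$, weakly in $H^1_{\mathrm{loc}}$ and strongly in $L^2_{\mathrm{loc}}$. The identity $\theta_n(f_n-f)=0$ passes to the limit, and so does the energy bound.
\end{proof}

The next lemma says that a piece of $\theta$ which can be separated from the rest at no energy cost has a definite size. The halving argument is adapted from the measure density theorem of Haj\l asz, Koskela, and Tuominen \cite{HKT08}.

\begin{lemma}[Density of separated pieces]\label{lem:density}
There is $c_0=c_0(d,\Lambda)>0$ with the following property. Let $\theta\in\W_\Lambda$ with $\theta(\R^d\setminus B_2)>0$. Let $0\le w\in H^1_{\mathrm{loc}}(B_2)$ satisfy $\theta\nabla w=0$ a.e. in $B_2$, and set $F=\{x\in B_2:w(x)>0\}$. If $\theta(F\cap B_1)>0$, then $\theta(F)\ge c_0$.
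\end{lemma}

\begin{proof}
Set $V(s)=\theta(F\cap B_s)$ and $V_*=V(2)$. For $0<s<t<2$, let $\zeta$ equal $1$ on $B_s$, vanish outside $B_t$, and be affine in $|x|$ in between. Apply \eqref{eq:ext} to $\zeta\min\{jw,1\}$ and let $j\to\infty$. By weak compactness, we obtain $\tilde f\in\dot H^1$ with
\begin{equation}\label{eq:cut}
\tilde f=\zeta\indic_F\ \text{ a.e. on }\{\theta>0\},
\qquad
\int|\nabla\tilde f|^2\le\Lambda\frac{V(t)-V(s)}{(t-s)^2}.
\end{equation}
In $B_2$, the set $\{\tilde f=1\}$ has measure at least $V(s)$, and $\{\tilde f=0\}$ has measure at least $V_*-V(t)$. The Sobolev--Poincar\'e inequality on $B_2$, with exponent $p=2+4/d$, gives
\[
\min\{V(s),V_*-V(t)\}^{2/p}\le C\,\frac{V(t)-V(s)}{(t-s)^2}.
\]
For $j\ge1$, choose radii with $V(s_j)=2^{-j}V_*$ and $V(t_j)=(1-2^{-j})V_*$, taking $s_1=t_1$. Both $s_j-s_{j+1}$ and $t_{j+1}-t_j$ are then at most $C(2^{-j}V_*)^{1/2-1/p}$. The limiting radii therefore satisfy $t_\infty-s_\infty\le CV_*^{1/2-1/p}$.

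Since $V(s_\infty)=0<V(1)$, we have $s_\infty<1$. If $V_*$ is small enough, then $t_\infty<3/2$, and so $V(3/2)=V_*$. Take $s=3/2$ and $t=7/4$ in \eqref{eq:cut}. The resulting $\tilde f$ is constant. But it equals $1$ on $\{\theta>0\}\cap F\cap B_1$ and $0$ on $\{\theta>0\}\setminus B_2$, and both sets have positive measure. This is a contradiction.
\end{proof}

Taking $w\equiv1$ and rescaling, we find that every $\theta\in\W_\Lambda$ satisfies
\begin{equation}\label{eq:density}
\theta(B_{2r}(x))\ge c_0r^d
\qquad\text{if }x\in\supp\theta\text{ and }\theta(\R^d\setminus B_{2r}(x))>0.
\end{equation}

\subsection{Necessity}

\begin{proof}[Proof that (a) implies (b) in Theorem~\ref{thm:PL}]
Let $\Psi$ be the space of functions $\psi$ with $\int\psi=0$ and $|\psi|\le C\mu$ for some $C$. For $\psi\in\Psi$ and small $t>0$, the source $\mu+t\psi$ is admissible. Divide \eqref{eq:PL} by $t^2$ and let $t\to0$. This gives
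\begin{equation}\label{eq:linearized}
\int|\nabla u|^2\le2C_{\mathrm{PL}}\int\mu|\nabla u|^2
\end{equation}
for $u=\g\ast\psi$, and hence for all $u$ in the closure $\mathcal H$ of $\g\ast\Psi$ in $\dot H^1/\R$.

Given $f\in\dot H^1$, let $\tilde f$ be its orthogonal projection onto $\mathcal H$. By \eqref{eq:duality}, $\int(f-\tilde f)\psi=0$ for all $\psi\in\Psi$. Thus $f-\tilde f$ is constant a.e. on $\{\mu>0\}$, and we normalize this constant to be zero. Then $\nabla\tilde f=\nabla f$ a.e. on $\{\mu>0\}$, so \eqref{eq:linearized} shows that $\mu$ is $2C_{\mathrm{PL}}$-extensible.

Apply \eqref{eq:density} to $\mu/\|\mu\|_{L^\infty}$. It gives $c>0$ such that $\mu(B_r(x))\ge c|B_r|$ for all $x\in S$ and all small $r$. By Lebesgue differentiation, $\mu\ge c$ a.e. on $S$. In particular, $S$ and $\{\mu>0\}$ differ by a null set, and $S$ is an extension set with constant $2C_{\mathrm{PL}}\|\mu\|_{L^\infty}$.
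\end{proof}

\section{Compactness for vanishing dissipation}\label{sec:compactness}

We now identify the limits of potentials whose dissipation tends to zero. The sources have no common upper bound, so we must exclude both concentration of energy and singular limiting charges. Extensibility is not used in this section.

\begin{prop}\label{prop:compactness}
Let $(u_n)$ be bounded in $H^1_{\mathrm{loc}}(\R^d)$ and satisfy $\Delta u_n=\theta_n-\rho_n$, where $0\le\theta_n\le1$ and $0\le\rho_n\in L^\infty$. Suppose that
\[
\int_{B_R}\rho_n|\nabla u_n|^2\longrightarrow0\qquad\text{for every }R>0.
\]
Then, along a subsequence, $\theta_n\to\theta$ weak-$*$ in $L^\infty$ and $u_n\to u$ strongly in $H^1_{\mathrm{loc}}$. The limit $u$ is $C^1$ and solves \eqref{eq:limit}.
\end{prop}

The proof uses three ideas from elsewhere. Step~1 adapts the variational argument and maximum principle of Eiderman, Nazarov, and Volberg \cite{ENV14}; a related extremal argument appears in \cite[Section~3.1]{CR26}. The reduction to test functions with nonzero gradient in Step~2 follows Imbert and Silvestre \cite{IS13}. Steps~3 and~4 use the stress-energy identity (see, e.g., \cite{Ser24})
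\begin{equation}\label{eq:stress}
\Delta z\,\nabla z=\dv\Bigl(\nabla z\otimes\nabla z-\tfrac12|\nabla z|^2I\Bigr)\qquad(z\in H^2_{\mathrm{loc}}).
\end{equation}

\begin{proof}
Each $u_n$ lies in $W^{2,p}_{\mathrm{loc}}$ for all $p<\infty$, and hence in $C^1$. Pass to a subsequence along which $\theta_n\to\theta$ weak-$*$ and $u_n\rightharpoonup u$ in $H^1_{\mathrm{loc}}$. Testing the equation against cutoffs shows that $(\rho_n)$ is bounded in $L^1_{\mathrm{loc}}$. The same then holds for $(\Delta u_n)$, so $\nabla u_n\to\nabla u$ in $L^1_{\mathrm{loc}}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:force}
\rho_n\nabla u_n\longrightarrow0\quad\text{in }L^1_{\mathrm{loc}}.
\end{equation}

\step{Step 1: strong convergence to a locally Lipschitz limit.}
Fix $R$; the constants in this step may depend on $R$ but not on $n$. Let $G$ denote both the Dirichlet Green function of $B_{2R}$ and the associated operator. Set $\bar\rho_n=\rho_n\indic_{B_R}$, and choose $\kappa_n>0$ with $\kappa_n\to0$ and $\int\bar\rho_n|\nabla u_n|^2\le\kappa_n^2$. For $0\le\sigma\le\bar\rho_n$, define
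\[
u_n^\sigma=u_n-G(\bar\rho_n-\sigma),
\qquad
\mathcal J_n(\sigma)=\int\sigma|\nabla u_n^\sigma|^2+\kappa_n\int(\bar\rho_n-\sigma)\,G\bar\rho_n.
\]
For fixed $n$, weak-$*$ convergence of $\sigma$ implies uniform convergence of $\nabla u_n^\sigma$ on $\overline B_R$. Hence $\mathcal J_n$ has a minimizer $\sigma_n$. Write $\bar u_n=u_n^{\sigma_n}$. Since $\mathcal J_n(\sigma_n)\le\mathcal J_n(\bar\rho_n)\le\kappa_n^2$ and $G\ge0$,
\begin{equation}\label{eq:close}
\int\sigma_n|\nabla\bar u_n|^2\le\kappa_n^2,
\qquad
\int_{B_{2R}}|\nabla(u_n-\bar u_n)|^2\le\int(\bar\rho_n-\sigma_n)\,G\bar\rho_n\le\kappa_n.
\end{equation}
Introduce the continuous function
\[
Y_n(y)=\kappa_nG\bar\rho_n(y)-2\int\nabla_xG(x,y)\cdot\nabla\bar u_n(x)\,\sigma_n(x)\,dx.
\]
It is superharmonic in $B_R\setminus\supp\sigma_n$. The bound $|\nabla_xG(x,y)|\le C|x-y|^{1-d}$, the mass bound on $\bar\rho_n$, and \eqref{eq:close} give $\|Y_n\|_{L^1(B_R)}\le C\kappa_n$.

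For measurable $0\le\chi\le1$, minimality gives
\[
0\le\frac d{dt}\Big|_{t=0^+}\mathcal J_n\bigl((1-t\chi)\sigma_n\bigr)
=\int\chi\sigma_n\bigl(Y_n-|\nabla\bar u_n|^2\bigr).
\]
By continuity, $|\nabla\bar u_n|^2\le Y_n$ on $\supp\sigma_n$.

Let $w_n=\bar u_n+G(\theta_n\indic_{B_R})$. In $B_R$, we have $\Delta w_n=-\sigma_n$ and $|\nabla w_n-\nabla\bar u_n|\le b$, where $b=b(d,R)$. The continuous function
\[
P_n=\tfrac12|\nabla w_n|^2-b^2-Y_n
\]
is nonpositive on $B_R\cap\supp\sigma_n$ and subharmonic on the rest of $B_R$. Therefore $(P_n)_+$ is subharmonic in all of $B_R$. It is bounded in $L^1(B_R)$, and hence in $L^\infty(B_{R/2})$. It follows that
\[
|\nabla u_n|^2\le C+C|Y_n|+2|\nabla(u_n-\bar u_n)|^2\qquad\text{in }B_{R/2}.
\]
The last two terms tend to zero in $L^1$. Thus $|\nabla u_n|^2$ is equi-integrable on $B_{R/2}$, so $\nabla u_n\to\nabla u$ in $L^2(B_{R/2})$, and $|\nabla u|^2\le C$ there. Since $R$ is arbitrary, the convergence is strong in $H^1_{\mathrm{loc}}$ and $u$ is locally Lipschitz.

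\step{Step 2: a test function with nonzero gradient.}
We claim that $u$ is subharmonic. Suppose it is not. Then there is a quadratic polynomial $q$ with $\Delta q<0$ such that $u-q$ has a strict local maximum at some point, which we take to be the origin.

If $\nabla q(0)=0$, let $e$ be a unit eigenvector of $D^2q$ with negative eigenvalue. For small $\varepsilon>0$, the function $u-q+\varepsilon|e\cdot x|$ has a local maximum at some $x_0$ near the origin. Replacing $e$ by $-e$ if needed, assume $e\cdot x_0\le0$. Then $u-(q+\varepsilon e\cdot x)$ also has a local maximum at $x_0$, and $\partial_e(q+\varepsilon e\cdot x)\ge\varepsilon$ at $x_0$. If $\nabla q(0)\ne0$, we keep $q$ and take $x_0=0$.

In both cases, we add $|x-x_0|^4$ to the test function. We obtain a smooth $\varphi$, a ball $B=B_r(x_0)$, a unit vector $e$, and $c>0$ such that
\[
\Delta\varphi\le0\quad\text{and}\quad\partial_e\varphi\ge c\quad\text{on }\overline B,
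\]
and such that $u-\varphi$ attains its maximum over $\overline B$ only at $x_0$.

\step{Step 3: balance of forces.}
Fix $\zeta\in C_c^\infty(B)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{r/2}(x_0)$. Add a constant to $\varphi$ so that $m:=\max_{\overline B}(u-\varphi)$ is positive and so small that
\begin{equation}\label{eq:m}
u-\varphi<0\ \text{ on }\overline B\setminus B_{r/2}(x_0),
\qquad
m\|\nabla\zeta\|_{L^\infty}<c.
\end{equation}
Put $f_n=u_n-\varphi$ and $f=u-\varphi$. Let $z_n$ minimize the Dirichlet integral on $B$ among functions that lie above $f_n$ and have the same trace as $(f_n)_+$. Define $z$ in the same way from $f$.

The functions $\max\{z+(f_n)_+-f_+,\,f_n\}$ are competitors for $z_n$, and they converge to $z$ in $H^1(B)$ by Step~1. Weak limits of $z_n$ are competitors for $z$. By uniqueness of the minimizer, $z_n\to z$ in $H^1(B)$.

We use the standard regularity theory for the obstacle problem \cite[Chapter~IV]{KS80}. It states that $\tau_n:=-\Delta z_n$ satisfies the Lewy--Stampacchia bounds $0\le\tau_n\le(-\Delta f_n)_+$ and vanishes outside the contact set $\{z_n=f_n\}$. In particular, $z_n\in W^{2,p}_{\mathrm{loc}}(B)$ for all $p<\infty$, and $\nabla z_n=\nabla u_n-\nabla\varphi$ on the contact set. Since $-\Delta f_n=\rho_n-\theta_n+\Delta\varphi\le\rho_n$, we have $\tau_n\le\rho_n$. By \eqref{eq:force} and \eqref{eq:stress},
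\begin{equation}\label{eq:balance}
c\int\zeta\tau_n\le\int\zeta\tau_n\,\partial_e\varphi
=\int\zeta\tau_n\,\partial_eu_n+\int\zeta\,\Delta z_n\,\partial_ez_n
\le o(1)+\|\nabla\zeta\|_{L^\infty}\int_B|\nabla z_n|^2.
\end{equation}

The limit $z$ belongs to $H_0^1(B)$ and is nonzero, and truncation shows that $0\le z\le m$. Hence $\tau=-\Delta z$ is a nonzero positive measure supported in $\{f\ge0\}$, where $\zeta=1$. Moreover, $\int_B|\nabla z|^2\le m\,\tau(B)$. Passing to the limit in \eqref{eq:balance} gives
\[
c\,\tau(B)\le m\|\nabla\zeta\|_{L^\infty}\,\tau(B),
\]
which contradicts \eqref{eq:m}. Thus $u$ is subharmonic.

\step{Step 4: the limiting equation.}
We now have $0\le\Delta u\le1$, so $u\in W^{2,p}_{\mathrm{loc}}$ for all $p<\infty$. Apply \eqref{eq:stress} to $u_n$ and pass to the limit, using Step~1 and \eqref{eq:force}. This gives $\Delta u\,\nabla u=\theta\nabla u$ a.e. Since $D^2u=0$ a.e. on $\{\nabla u=0\}$, equation \eqref{eq:limit} follows.
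\end{proof}

\section{The PL inequality without symmetry}\label{sec:PL}

The goal of this section is to prove that (b) implies (a). We first establish an estimate for the limiting equation, and then show that a failure of the PL inequality would produce a solution violating it.

\subsection{Small solutions of the limiting equation}

\begin{lemma}\label{lem:small}
There are $\delta_0,\gamma,C>0$, depending only on $d$ and $\Lambda$, such that the following holds. Let $\theta\in\W_\Lambda$ have unbounded support, and let $u\in C^1(\R^d)$ solve \eqref{eq:limit}. If $\delta:=\|\nabla u\|_{L^2(B_6)}\le\delta_0$, then
\[
\int_{B_1}\theta|\nabla u|^2\le C\delta^{2+\gamma}.
\]
\end{lemma}

\begin{proof}
All constants depend only on $d$ and $\Lambda$. In Steps 1--3, we estimate $\nabla u$ at a point of $\supp\theta$, which we translate to the origin.

\step{Step 1: three quantities at scale $r$.}
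With $c_1=2^{-d-1}c_0$, define
\[
M(r)=\max_{\overline B_r}u,\qquad a(r)=M(4r)-M(r),\qquad
k(r)=\min\bigl\{k:\theta(B_r\cap\{u\le k\})\ge c_1r^d\bigr\}.
\]
By \eqref{eq:density}, $\theta(B_r)\ge2c_1r^d$. Hence $k(r)$ is well defined, and $k(r)\le M(r)$.

The function $U=M(4r)-u$ is nonnegative and superharmonic in $B_{4r}$, and it equals $a(r)$ at some $y\in\overline B_r$. Since $B_{2r}\subset B_{3r}(y)\subset B_{4r}$, the mean value inequality gives
\begin{equation}\label{eq:L1}
\int_{B_{2r}}\bigl(M(4r)-u\bigr)\le Cr^da(r).
\end{equation}
Restrict this integral to $B_r\cap\{u\le k(r)\}$, and then to $B_{r/2}$. We obtain, with $C_1\ge1$,
\begin{equation}\label{eq:cheb}
M(4r)-k(r)\le C_1a(r),\qquad a(r/2)\le Ca(r).
\end{equation}
Since $|\Delta u|\le1$, the interior gradient estimate and \eqref{eq:L1} also give
\begin{equation}\label{eq:grad}
|\nabla u(0)|\le C\bigl(a(r)/r+r\bigr).
\end{equation}

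\step{Step 2: the level $k$ increases slowly.}
We claim that there is $\eta>0$ such that
\begin{equation}\label{eq:level}
a(r)\le\eta r^2\quad\Longrightarrow\quad k(2r)\le k(r)+\tfrac14a(r).
\end{equation}
The hypotheses are invariant under $(u,\theta)\mapsto(r^{-2}u(r\,\cdot),\theta(r\,\cdot))$, so we may take $r=1$. If $a(1)=0$, then $u$ is constant in $B_2$ by \eqref{eq:L1}, and there is nothing to prove. If the claim fails, there are therefore pairs $(u_n,\theta_n)$ with $0<a_n(1)\to0$ and $k_n(2)>k_n(1)+a_n(1)/4$.

The functions $u_n^*=(u_n-k_n(1))/a_n(1)$ are subharmonic, and they are bounded in $L^1(B_2)$ by \eqref{eq:L1} and \eqref{eq:cheb}. Along a subsequence, they converge in $W^{1,1}_{\mathrm{loc}}(B_2)$ to a subharmonic function $u^*$, and $\theta_n\to\theta^*$ weak-$*$. By Lemma~\ref{lem:closed}, $\theta^*\in\W_\Lambda$. Its support is unbounded, because $\theta^*(B_R)\ge2c_1R^d$ for all $R$.

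For $s<2$, equation \eqref{eq:limit} and the bound \eqref{eq:L1} give
\[
\int_{B_s}\theta_n\min\{1,|\nabla u_n^*|\}\le\int_{B_s}\Delta u_n\le C_s\,a_n(1)\longrightarrow0.
\]
Hence $\theta^*\nabla u^*=0$ a.e. in $B_2$. Set $w=(\frac18-\max\{u^*,0\})_+$. Locally bounded subharmonic functions belong to $H^1_{\mathrm{loc}}$, so $w\in H^1_{\mathrm{loc}}(B_2)$. Also $\theta^*\nabla w=0$ and $\{w>0\}=\{u^*<\frac18\}$.

Since $\theta_n(B_1\cap\{u_n^*\le0\})\ge c_1$ and $u_n^*\to u^*$ in measure, we have $\theta^*(B_1\cap\{u^*<\frac18\})\ge c_1$. Lemma~\ref{lem:density} now yields
\[
\liminf_{n\to\infty}\theta_n\bigl(B_2\cap\{u_n^*\le\tfrac14\}\bigr)
\ge\theta^*\bigl(B_2\cap\{u^*<\tfrac18\}\bigr)\ge c_0>c_12^d.
\]
Thus $k_n(2)\le k_n(1)+a_n(1)/4$ for large $n$, a contradiction.

\step{Step 3: iteration.}
Write $M_j,a_j,k_j$ for the values of $M,a,k$ at $r=2^{-j}$, so that $a_j=M_{j-2}-M_j$. Assume that $a_0\le\eta$. We show that
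\begin{equation}\label{eq:gain}
|\nabla u(0)|\le Ca_0^{1/(2-\beta)}
\end{equation}
for some $\beta\in(0,1)$. If $a_j\le\eta4^{-j}$ for all $j\ge0$, then $\nabla u(0)=0$ by \eqref{eq:grad}. Otherwise, let $N+1$ be the first index at which this inequality fails, and set $m_l=M_l-M_N$.

For $0\le l\le N$, summing \eqref{eq:level} gives
\[
k_l\le k_N+\frac14\sum_{j=l+1}^N(M_{j-2}-M_j)\le M_N+\frac12m_{l-2}.
\]
Together with \eqref{eq:cheb}, this implies
\[
\tfrac12m_{l-2}\le M_{l-2}-k_l\le C_1a_l=C_1(m_{l-2}-m_l).
\]
Hence $m_{-2}\le2C_1a_0$ and $m_l\le(1-\frac1{2C_1})m_{l-2}$. For some $\beta\in(0,1)$, it follows that $a_N=m_{N-2}\le C2^{-\beta N}a_0$. By the choice of $N$ and \eqref{eq:cheb},
\[
\eta4^{-N-1}<a_{N+1}\le Ca_N\le C2^{-\beta N}a_0,
\]
so $2^{-N}\le Ca_0^{1/(2-\beta)}$. Since $a_N\le\eta4^{-N}$, estimate \eqref{eq:grad} gives $|\nabla u(0)|\le C2^{-N}$. This proves \eqref{eq:gain}.

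\step{Step 4: conclusion.}
Return to the original coordinates, and let $x\in B_1\cap\supp\theta$. Subharmonicity and Poincar\'e's inequality on $B_5(x)\subset B_6$ show that the quantity $a_0$ centered at $x$ is at most $C\delta$. If $\delta_0$ is small, \eqref{eq:gain} applies at every such $x$. Testing $\Delta u\ge0$ against a cutoff gives $\int_{B_1}\Delta u\le C\delta$. Therefore
\[
\int_{B_1}\theta|\nabla u|^2=\int_{B_1\cap\supp\theta}|\nabla u|^2\,\Delta u\le C\delta^{1+2/(2-\beta)}.
\]
This is the assertion, with $\gamma=\beta/(2-\beta)$.
\end{proof}

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:PL}}{Proof of the characterization}}

It remains to prove that (b) implies (a). Under (b), the weight $\mu/A$ belongs to $\W_{\Lambda A/\lambda}$. The following proposition, applied to $\mu/A$ and $\rho/A$, then gives \eqref{eq:PL} with the stated constant.

\begin{prop}\label{prop:main}
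There is $c=c(d,\Lambda)>0$ such that the following holds. Let $\theta\in\W_\Lambda$ have compact support. Let $0\le\rho\in L^\infty$ vanish a.e. on $\{\theta=0\}$ and satisfy $\int\rho=\int\theta$. Then $u=\g\ast(\rho-\theta)$ satisfies
\[
\int\rho|\nabla u|^2\ge c\int|\nabla u|^2.
\]
\end{prop}

\begin{proof}
Suppose, to the contrary, that there are triples $(\theta_n,\rho_n,u_n)$ as in the statement and positive numbers $\varepsilon_n\to0$ with
\[
\int\rho_n|\nabla u_n|^2<\varepsilon_n\int|\nabla u_n|^2.
\]

\step{Step 1: choice of a point.}
Let $\tilde u_n$ be the extension of $u_n$ given by \eqref{eq:ext}. Since $\rho_n-\theta_n$ vanishes on $\{\theta_n=0\}$, identity \eqref{eq:duality} gives $\int|\nabla u_n|^2=\int\nabla\tilde u_n\cdot\nabla u_n$. By Cauchy--Schwarz,
\[
\int|\nabla u_n|^2\le\Lambda\int\theta_n|\nabla u_n|^2.
\]
Consider the finite measures
\[
\omega_n=\theta_n|\nabla u_n|^2\,dx,
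\qquad
\pi_n=(1+\varepsilon_n^{-1}\rho_n)|\nabla u_n|^2\,dx.
\]
They satisfy $0<\pi_n(\R^d)\le2\Lambda\omega_n(\R^d)$. The Besicovitch maximal inequality \cite[Theorem~2.19]{Mat95} provides a dimensional constant $b_d$ such that
\[
\omega_n\bigl\{x:\pi_n(B_r(x))>K\omega_n(B_r(x))\text{ for some }r>0\bigr\}\le b_dK^{-1}\pi_n(\R^d).
\]
With $K=4b_d\Lambda$, the right-hand side is at most $\omega_n(\R^d)/2$. We can therefore choose $x_n\in\supp\theta_n$ with $\nabla u_n(x_n)\ne0$ and
\begin{equation}\label{eq:goodpoint}
\pi_n(B_r(x_n))\le K\omega_n(B_r(x_n))\qquad\text{for all }r>0.
\end{equation}

\step{Step 2: choice of a scale.}
Fix $\delta>0$. The continuous function $r\mapsto r^{-d-2}\int_{B_r(x_n)}|\nabla u_n|^2$ tends to infinity as $r\to0$ and to zero as $r\to\infty$. Let $r_n$ be the largest radius at which it equals $\delta^2$. Replace $u_n,\theta_n,\rho_n$ by
\[
r_n^{-2}u_n(x_n+r_n\,\cdot),\qquad\theta_n(x_n+r_n\,\cdot),\qquad\rho_n(x_n+r_n\,\cdot),
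\]
and subtract from $u_n$ its mean over $B_1$. We still have $\Delta u_n=\theta_n-\rho_n$ and $\theta_n\in\W_\Lambda$, and now $0\in\supp\theta_n$. For all $R\ge1$, the choice of $r_n$ and \eqref{eq:goodpoint} give
\[
\int_{B_R}|\nabla u_n|^2\le\delta^2R^{d+2},\qquad
\int_{B_R}\rho_n|\nabla u_n|^2\le K\varepsilon_n\delta^2R^{d+2},\qquad
\int_{B_1}\theta_n|\nabla u_n|^2\ge\frac{\delta^2}K.
\]

\step{Step 3: passage to the limit.}
Proposition~\ref{prop:compactness} and Lemma~\ref{lem:closed} give a subsequential limit $(u,\theta)$ solving \eqref{eq:limit}, with $\theta\in\W_\Lambda$. Because the convergence of the gradients is strong,
\begin{equation}\label{eq:blowup}
\int_{B_6}|\nabla u|^2\le6^{d+2}\delta^2,
\qquad
\int_{B_1}\theta|\nabla u|^2\ge\frac{\delta^2}K.
\end{equation}
In particular, $\Delta u$ is nonnegative and not identically zero.

Suppose that infinitely many $\theta_n$ were supported in one fixed ball. The corresponding $\Delta u_n$ would be supported there and have integral zero. This would force $\int\Delta u=0$, which is impossible. Hence, for each $R$, estimate \eqref{eq:density} gives $\theta_n(B_{2R})\ge c_0R^d$ for all large $n$. It follows that $\theta$ has unbounded support.

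For small $\delta$, Lemma~\ref{lem:small} and \eqref{eq:blowup} now give $\delta^2/K\le C\delta^{2+\gamma}$. Since $K$, $C$, and $\gamma$ depend only on $d$ and $\Lambda$, this is false if $\delta$ was chosen small enough.
\end{proof}

\subsection{\texorpdfstring{Proof of Corollary~\ref{cor:geometry}}{Proof of the geometric corollary}}

We use three classical results. Bounded connected Lipschitz domains and bounded quasidisks admit a bounded extension operator $H^1(D)\to H^1(\R^d)$ \cite{Jon81}. Conversely, a planar Jordan domain with this property is a quasidisk \cite{VGL79,Jon81}. Finally, restrictions of functions in $C_c^\infty(\R^2)$ are dense in $H^1(D)$ for every planar Jordan domain $D$ \cite{Lew87}.

Let $D$ be a bounded connected domain with $|\partial D|=0$ that admits such an extension operator. Given $f\in\dot H^1$, subtract its mean over $D$, extend from $D$, and add the mean back. By Poincar\'e's inequality, $\overline D$ is an extension set. Theorem~\ref{thm:PL} then gives (i) and one direction of (ii).

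For the other direction, suppose that $D$ is a Jordan domain with $|\partial D|=0$ and that $\overline D$ is an extension set. Approximate $f\in H^1(D)$ by functions in $C_c^\infty(\R^2)$, apply \eqref{eq:ext}, take a weak limit, and multiply by a cutoff. The result is an extension of $f$ with $H^1$ norm at most $C\|f\|_{H^1(D)}$. The extension of least norm is thus a bounded linear operator, and $D$ is a quasidisk.

The set in (iii) satisfies $|S\cap B_r|\le Cr^{2d-1}=o(r^d)$ as $r\to0$. By \eqref{eq:density}, it is not an extension set.\qed

\section{Loss of confinement and slow relaxation}\label{sec:flow}

In this section, we prove Theorem~\ref{thm:dichotomy} and Corollary~\ref{cor:generic}. The volume occupied by the source never decreases. Once it exceeds $|S|$, a fixed volume of the source stays outside $S$, with density at least of order $1/t$.

\subsection{The volume occupied by the source}

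Let $\rho_0$ be admissible. The velocity is bounded, continuous, and log-Lipschitz in space. It generates a flow of homeomorphisms $X_t$, and $\rho_t=(X_t)_\#\rho_0$ \cite[Sections~2.2 and~5.1]{CR26}. The velocity also has Sobolev regularity and bounded divergence $\rho_t-\mu$. Hence Liouville's formula holds \cite{DL89}: for every Borel set $E$,
\[
|X_t(E)|=\int_EJ_t\,dx,\qquad J_t=\exp\int_0^t(\rho_s-\mu)\circ X_s\,ds.
\]
Conservation of mass reads $(\rho_t\circ X_t)J_t=\rho_0$, so $\partial_tJ_t=\rho_0-(\mu\circ X_t)J_t$. Integrating this over a bounded set $E$ gives
\begin{equation}\label{eq:volume}
\frac d{dt}|X_t(E)|=\rho_0(E)-\mu(X_t(E))\ge\rho_0(E)-1\qquad\text{for a.e. }t.
\end{equation}
The same equation gives $J_t\le1+t\rho_0$, and therefore
\begin{equation}\label{eq:lowerdensity}
\rho_t\circ X_t\ge\frac{\rho_0}{1+t\rho_0}\qquad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:excess}
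Let $\rho_0$ be admissible, and suppose that
\begin{equation}\label{eq:excess}
|X_s(\{\rho_0>0\})|>|S|\qquad\text{for some }s>0.
\end{equation}
Then alternative (II) holds.
\end{lemma}

\begin{proof}
Write the left-hand side of \eqref{eq:excess} as $|S|+4\delta$. For $t\ge s$, set $E_t=\{\rho_0>\delta/(|S|t)\}$. Then $1-\rho_0(E_t)\le\delta/t$. The sets $E_t$ increase to $\{\rho_0>0\}$, so $|X_s(E_t)|\ge|S|+3\delta$ for large $t$. Integrating \eqref{eq:volume} from $s$ to $t$ with the set $E_t$ held fixed, we get $|X_t(E_t)|\ge|S|+2\delta$.

Since $S$ is compact, some neighborhood $S_\varepsilon=\{\dist(\cdot,S)<\varepsilon\}$ has measure at most $|S|+\delta$. By \eqref{eq:lowerdensity}, $\rho_t\ge\delta/((|S|+\delta)t)$ a.e. on $X_t(E_t)$. Hence, for large $t$,
\[
\rho_t(\R^d\setminus S_\varepsilon)\ge\frac{\delta^2}{(|S|+\delta)\,t}.
\]
Choose $\zeta\in C_c^\infty(S_\varepsilon)$ with $0\le\zeta\le1$ and $\zeta=1$ on $S$. By \eqref{eq:duality},
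\[
\rho_t(\R^d\setminus S_\varepsilon)\le\int\zeta\,(\mu-\rho_t)\le\sqrt2\,\|\nabla\zeta\|_{L^2}\,\mmd(\rho_t,\mu).
\]
These two estimates give \eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The two alternatives exclude each other. By Lemma~\ref{lem:excess}, it suffices for the dichotomy to show that (I) holds when \eqref{eq:excess} fails.

The sets $\{\rho_0>0\}$ and $S$ differ by a null set, and $|X_t(S)|$ is nondecreasing by \eqref{eq:volume}. If \eqref{eq:excess} fails, then $|X_t(S)|=|S|$ for all $t$, and so $\mu(X_t(S))=1$ for a.e. $t$. The compact set $X_t(S)$ therefore contains $S=\supp\mu$ for a.e. $t$, and for all $t$ by continuity. It follows that $X_t(S)\setminus S$ is a null set, so $\rho_t$ is supported in $S$. Since $\supp\rho_t=X_t(S)$, we conclude that $X_t(S)=S$.

The flow thus maps $O=\R^d\setminus S$ onto itself, with $J_t=1$ on $O$. For $\zeta\in C_c^\infty(\R^d)$, the integral $\int_O\zeta\circ X_t$ is constant in time. Differentiating it gives $\int_Ov_t\cdot\nabla\zeta=0$. Letting $\nabla\zeta\to v_t$ in $L^2(\R^d)$, we obtain $\int_O|v_t|^2=0$. This proves (I).

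In case (I), the potential $h=\g\ast(\rho_0-\mu)$ is constant outside a large ball, because $d\ge2$. After subtracting this constant, $h$ has compact support. Hence $\int p\,(\rho_0-\mu)=-\int h\,\Delta p=0$ for every harmonic polynomial $p$. Finally, in case (I) every $\rho_t$ is admissible. If (b) holds, Theorem~\ref{thm:PL} and Gr\"onwall's lemma give the exponential estimate.
\end{proof}

\subsection{Genericity and sharpness}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Let $\mathcal O\subset\mathcal X_L$ be the set of sources satisfying \eqref{eq:excess}. By Lemma~\ref{lem:excess}, it is enough to show that $\mathcal O$ is dense and open.

Let $\bar x_1$ be the mean of $x_1$ over $S$. Since $|S|^{-1}\le\|\mu\|_{L^\infty}<L$, we can choose a small $\varepsilon$ such that
\[
\rho_*=\bigl(|S|^{-1}+\varepsilon(x_1-\bar x_1)\bigr)\indic_S
\]
belongs to $\mathcal X_L$, is positive on $S$, and satisfies $\int x_1(\rho_*-\mu)\ne0$. For any $\rho_0\in\mathcal X_L$, the mixture $(1-\sigma)\rho_0+\sigma\rho_*$ has the same three properties for all but at most one $\sigma\in(0,1)$. Such a mixture cannot satisfy (I), so it belongs to $\mathcal O$ by the preceding proof. Thus $\mathcal O$ is dense.

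Now let $\rho_0\in\mathcal O$. Choose $s,\varepsilon>0$ and a compact set $E\subset\{\rho_0>\varepsilon\}$ with $|X_s(E)|>|S|$. Suppose that $\rho_0^n\to\rho_0$ in $\mathcal X_L$. The common support and upper bound imply $\mmd(\rho_0^n,\rho_0)\to0$. By the stability estimate \cite[Proposition~2.4]{CR26}, $v_t^n\to v_t$ in $L^2$, uniformly for $t\le s$. These fields have a common log-Lipschitz modulus, so they converge uniformly, and so do their flows.

Since $E$ is compact, $\limsup_n\mu(X_t^n(E))\le\mu(X_t(E))$ for each $t\le s$. By \eqref{eq:volume} and Fatou's lemma,
\[
\liminf_{n\to\infty}|X_s^n(E)|\ge|X_s(E)|>|S|.
\]
Moreover, $|E\cap\{\rho_0^n=0\}|\to0$ and $J_s^n\le1+sL$. Hence $\rho_0^n\in\mathcal O$ for large $n$, and $\mathcal O$ is open.
\end{proof}

\begin{remark}[The rate $t^{-2}$ is attained]\label{rem:sharp}
Let $\mu$ be uniform on the union of two disjoint closed concentric annuli contained in $\{a\le|x|\le R\}$, where $a>0$. Let $\rho_0$ be radial, admissible, and positive on $S$, and let it give the inner annulus a different mass than $\mu$ does. Then $v_0\ne0$ in the gap, so (II) holds.

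Along a trajectory, the enclosed source mass $\alpha$ is constant. By Gauss's law, the enclosed volume satisfies $\dot V=\alpha-m(V)$, where $m(V)$ is the $\mu$-mass of the centered ball of volume $V$. Since $m$ is Lipschitz and nondecreasing, $\dot V$ keeps its sign and $|\dot V|$ is nonincreasing. The interval $[|B_a|,|B_R|]$ is invariant, so $|\dot V|\le|B_R|/t$ on it. Hence $v_t$ vanishes outside $\{a\le|x|\le R\}$ and satisfies $|v_t|\le C/t$. Thus $\mmd^2(\rho_t,\mu)$ is comparable to $t^{-2}$ for large $t$.
\end{remark}

\section{Open problems and future directions}\label{sec:open}

\noindent\textbf{Quantitative constants.}\quad
Our proof gives no formula for $C(d,\Lambda A/\lambda)$ in Theorem~\ref{thm:PL}. Can this constant be taken polynomial in $\Lambda A/\lambda$?

\medskip\noindent\textbf{The generic rate.}\quad
Corollary~\ref{cor:generic} gives only a lower bound. Even for the uniform target on a ball, we do not know whether the volume $|X_t(S)|$ stays bounded for generic sources. If it does not, then for sources bounded below on $S$ the proof of Lemma~\ref{lem:excess} shows that $t^2\mmd^2(\rho_t,\mu)\to\infty$.

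\medskip\noindent\textbf{Confined solutions.}\quad
For a uniform target, alternative (I) holds when $\rho_0-\mu$ is a sum of radial functions of integral zero supported in disjoint balls inside $S$. Is every solution satisfying (I) for a uniform target locally radial?

\begin{thebibliography}{CCCF26}

\bibitem[BV25]{BV25} S.~Boufad\`ene and F.-X. Vialard, \emph{On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy}, SIAM J. Math. Anal. (2025).

\bibitem[CCCF26]{CCCF26} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real, \emph{Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies}, arXiv:2603.01977 (2026).

\bibitem[CR26]{CR26} A.~Chodron de Courcel and M.~Rosenzweig, \emph{Wasserstein gradient flows for Coulomb discrepancies}, arXiv preprint, July 2026.

\bibitem[CS02]{CS02} L.~Caffarelli and J.~Salazar, \emph{Solutions of fully nonlinear elliptic equations with patches of zero gradient: existence, regularity and convexity of level curves}, Trans. Amer. Math. Soc. \textbf{354} (2002).

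\bibitem[DL89]{DL89} R.~J. DiPerna and P.-L. Lions, \emph{Ordinary differential equations, transport theory and Sobolev spaces}, Invent. Math. \textbf{98} (1989).

\bibitem[ENV14]{ENV14} V.~Eiderman, F.~Nazarov, and A.~Volberg, \emph{The $s$-Riesz transform of an $s$-dimensional measure in $\R^2$ is unbounded for $1<s<2$}, J. Anal. Math. \textbf{122} (2014).

\bibitem[HKT08]{HKT08} P.~Haj\l asz, P.~Koskela, and H.~Tuominen, \emph{Sobolev embeddings, extensions and measure density condition}, J. Funct. Anal. \textbf{254} (2008).

\bibitem[IS13]{IS13} C.~Imbert and L.~Silvestre, \emph{$C^{1,\alpha}$ regularity of solutions of some degenerate fully non-linear elliptic equations}, Adv. Math. \textbf{233} (2013).

\bibitem[Jon81]{Jon81} P.~W. Jones, \emph{Quasiconformal mappings and extendability of functions in Sobolev spaces}, Acta Math. \textbf{147} (1981).

\bibitem[KS80]{KS80} D.~Kinderlehrer and G.~Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press, 1980.

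\bibitem[Lew87]{Lew87} J.~L. Lewis, \emph{Approximation of Sobolev functions in Jordan domains}, Ark. Mat. \textbf{25} (1987).

\bibitem[Mat95]{Mat95} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem[RSW26]{RSW26} M.~Rosenzweig, D.~Slep\v cev, and L.~Wang, \emph{Wasserstein gradient flows of Maximum Mean Discrepancy with energy kernels}, arXiv:2608.01182 (2026).

\bibitem[Ser24]{Ser24} S.~Serfaty, \emph{Lectures on Coulomb and Riesz gases}, arXiv:2407.21194 (2024).

\bibitem[VGL79]{VGL79} S.~K. Vodop'yanov, V.~M. Gol'dshtein, and T.~G. Latfullin, \emph{Criteria for extension of functions of the class $L^1_2$ from unbounded plane domains}, Siberian Math. J. \textbf{20} (1979).

\end{thebibliography}
\end{document}
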